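# Stable Envelopes for Almost Always Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of an almost always stable algorithm is a function $\xi$ of the sample whose differences are bounded only outside a rare event. We determine how well such a function can be dominated by a function $g$ whose differences are bounded everywhere, with the same constants. If $N$ counts the unstable coordinates of the sample, then for every $L\ge1$ there is such a $g$ with
$$\mathbb P(\xi>g)+e^{-L}\,\mathbb P(\xi<g)\le 5\,\mathbb P(N\ge1)+140\,\mathbb E\sqrt{N/L}.$$
Neither the sample size nor a bound on $\xi$ appears. Whenever it is nontrivial, the estimate is optimal up to a constant, for every $L$ and every law of $N$. When the difference bounds are equal and may grow by a factor $1+\eta$, we also obtain a logarithmic gain for $\mathbb P(\xi\ne g)$. These results strengthen the extension of McDiarmid's inequality due to Rakhlin, Mukherjee and Poggio. The main tool is a directed isoperimetric inequality with a Gaussian logarithmic factor.

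*Keywords:* Stability; bounded differences; generalization; directed isoperimetry.

## 1. Introduction

A learning algorithm turns an i.i.d. sample $S=(z_1,\dots,z_n)$ into a hypothesis, whose loss at a point $z$ we write as $\ell(S;z)\in[0,M]$. The expected error $I_{\exp}(S)=\mathbb E_z\ell(S;z)$ is estimated by the empirical error $I_{\rm emp}(S)=\frac1n\sum_i\ell(S;z_i)$. One wants the deviation $\Psi_n=I_{\exp}-I_{\rm emp}$ to be small.

If replacing one point never changes a function $\xi(S)$ by more than $\beta$, McDiarmid's inequality [14] gives an exponential bound. Often this holds only on a set of samples of probability $1-\delta$. For that case, with $|\xi|\le M$, Rakhlin, Mukherjee and Poggio [18, Theorem 5.4] proved that for all $q\ge2$,
$$\mathbb P(\xi-\mathbb E\xi>\varepsilon)\le\frac{(2.55\,nq\beta^2)^{q/2}+(nq)^{q/2}(2M)^q\,\delta}{\varepsilon^q}.\tag{1.1}$$

We work in a more general setting. The variables $z_1,\dots,z_n$ are independent, with values in arbitrary measurable spaces. Two samples are *$i$-neighbors* if they agree outside coordinate $i$. The letter $C$ denotes absolute constants.

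**Definition 1.1.** Fix numbers $c_i\ge0$ and separable pseudometrics $\rho_i$ with measurable balls. The class $\mathcal B_i$ consists of the measurable real functions $g$ such that
$$|g(S)-g(S')|\le c_i+\rho_i(z_i,z_i')\quad\text{for all $i$-neighbors }S,S'.$$
The members of $\mathcal B=\bigcap_i\mathcal B_i$ are called *stable*.

McDiarmid's condition is the case $\rho_i=0$. Nonzero $\rho_i$ allow unbounded differences, as in [11].

**Definition 1.2.** An *instability count* of a measurable function $\xi$ is a variable $N=\#\{i:\xi\ne\xi_i\}$, where the functions $\xi_i\in\mathcal B_i$ are arbitrary. We put
$$\delta=\mathbb P(N\ge1),\qquad\kappa=\mathbb E\sqrt N,\qquad L_*=\log(e+1/\kappa).$$

Each $\xi_i$ is constrained in one coordinate only. Note that $\delta\le\kappa\le\delta\sqrt n$.

**Example 1.3.** (a) Suppose that $|\xi(S)-\xi(S')|\le\beta$ for all neighbors which both lie in a measurable set $G$. This is weaker than the hypothesis of (1.1). On each line in direction $i$, let $m_i$ be the essential infimum of $\xi$ over the part of the line in $G$, or $0$ if that part is null. Clipping $\xi$ to $[m_i,m_i+\beta]$ gives $\xi_i\in\mathcal B_i$, with $c_i=\beta$, which equals $\xi$ almost surely on $G$. Hence $\delta\le\mathbb P(G^c)$.

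(b) Let $\xi^{(i)}$ be a function that does not depend on $z_i$, such as the value recomputed without $z_i$. Clipping $\xi$ to $[\xi^{(i)}-c_i/2,\ \xi^{(i)}+c_i/2]$ shows that $\#\{i:|\xi-\xi^{(i)}|>c_i/2\}$ is an instability count.

**Our aim is a stable function $g$ that usually equals $\xi$ and falls below $\xi$ as rarely as possible.** Every upper tail bound for stable functions then passes to $\xi$, at all deviations simultaneously, for the single price $\mathbb P(\xi>g)$. The opposite error $\mathbb P(\xi<g)$ only has to be small enough to tie the center of $g$ to that of $\xi$. Our main result, Theorem 4.2, gives the optimal exchange rate between these two errors. Theorem 4.3 shows that a little slack in the constants gives a logarithmic gain for both errors at once.

Section 2 reviews earlier work and explains the method. In Sec. 3 we prove the isoperimetric estimates. Section 4 contains the two theorems and the lower bounds. In Sec. 5 we improve (1.1) and bound $\Psi_n$. Section 6 lists open questions.

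## 2. Historical Remarks and Motivation

Bousquet and Elisseeff [2] applied McDiarmid's inequality to uniformly stable algorithms, and their bound was sharpened in [7, 3, 15]. Kutin and Niyogi [12, 13] allowed an exceptional set, at the price of an additive term of order $Mn\delta/\beta$. Inequality (1.1) recovers the asymptotic behavior of their bound when $\delta$ is exponentially small. In Warnke's typical bounded differences inequality [21], the additive term is at least $n\delta$.

Combes [5] obtains the additive term $\delta$ by extending $\xi$ from the good set. That argument needs the Lipschitz bound for good pairs at every Hamming distance, which does not follow from the bound for neighbors (see Remark 4.5). In property testing, the distance to the Lipschitz functions on a grid is bounded by a constant times the sum of the $n$ one-coordinate distances [4].

The quantity $\mathbb E\sqrt N$ comes from Talagrand's inequality on the cube [19], where a small set of measure $\alpha$ has boundary at least of order $\alpha\sqrt{\log(1/\alpha)}$. Khot, Minzer and Safra [10] found a directed analogue, in which $\alpha$ is replaced by the distance to the monotone sets. It was refined in [16] and carried to grids, with a loss depending on the side length, in [1]. These directed inequalities have no counterpart of the factor $\sqrt{\log(1/\alpha)}$. Theorem 3.3 supplies one, with $\alpha$ replaced by the largest density of the set inside a monotone set.

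Directed inequalities enter for the following reason. Fit a stable $g$ to $\xi$ in absolute error, charging $\lambda$ times more for underestimates than for overestimates. One can raise $g$ slightly on any set that is closed under the tight constraints of $g$. By optimality, $A=\{\xi>g\}$ has density at most $1/\lambda$ in every such set. On the other hand, $A$ is close to $\{\xi_i>g\}$, which is closed in direction $i$. Isoperimetry shows that both facts can hold only if $A$ is small.

Several ingredients are borrowed. Sorting goes back to [8], and our comparison of maximizers is the lattice argument of Topkis [20]. The preparatory Lemma 3.2 follows the scheme of [10, 16, 1] (random partial sorting, majorization and telescoping), with an interpolation on the cube in the manner of [9]. Theorem 3.3 rests on a directed form of the Calderón–Zygmund stopping construction. Stopping times were used for undirected inequalities by Eldan and Gross [6].

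## 3. Bounding a Set by Its Boundary

In this section $\Omega=\Omega_1\times\dots\times\Omega_n$ is a product of finite metric spaces $(\Omega_i,d_i)$. Until Sec. 3.5, $\mathbb P$ is the uniform measure. We fix a *Lipschitz* function $u$, meaning that $|u(x)-u(y)|\le d_i(x_i,y_i)$ for all $i$ and all $i$-neighbors $x,y$.

Write $x\to_iy$ if $x,y$ are distinct $i$-neighbors with $u(x)-u(y)=d_i(x_i,y_i)$. A set is *$i$-closed* if no such arrow leaves it. For $R\subset[n]$, let $\mathcal C_R$ be the family of sets that are $i$-closed for all $i\in R$. This family is stable under unions and intersections. Members of $\mathcal C_{[n]}$ are called *closed*.

### 3.1. Sorting

**Lemma 3.1.** *There are maps $T_1,\dots,T_n$ on the subsets of $\Omega$ such that:*

(a) *$|T_iA|=|A|$;*

(b) *$A\subset A'$ implies $T_iA\subset T_iA'$;*

(c) *$T_iA$ is $i$-closed, and $T_iA=A$ if $A$ is $i$-closed;*

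(d) *if $A$ is $j$-closed, so is $T_iA$.*

**Proof.** Fix an ordering of $\Omega_i$. On a line $U$ in direction $i$, list the points by increasing value of $u$, breaking ties by that ordering. Let $Y_b$ be the set of points listed before $b$. For a weight $w:U\to\mathbb R$, the $i$-closed subsets of $U$ of maximal total weight form a lattice. Let $K(w)$ be the smallest one. Define
$$b\in T_iA\iff b\in K(1_A-1_{Y_b}).$$

We first prove a comparison. Identify two parallel lines $U,U'$ with $\Omega_i$, and mark objects on $U'$ by primes. Let $E$ be the set where $u-u'$ is largest. We claim that
$$w\le w'\text{ on }E\quad\Longrightarrow\quad K(w)\cap E\subset K'(w').\tag{3.1}$$
If $a\to b$, then $(u-u')(a)\ge(u-u')(b)$, with equality exactly when $a\to'b$. Thus $a\to b$ and $b\in E$ imply $a\in E$ and $a\to'b$. Likewise, $a\to'b$ and $a\in E$ imply $b\in E$ and $a\to b$.

Put $D=(K(w)\cap E)\setminus K'(w')$. The first implication shows that $K(w)\setminus D$ is $i$-closed in $U$. The second shows that $K'(w')\cup D$ is $i$-closed in $U'$. If $D\neq\emptyset$, minimality of $K(w)$ gives $w(D)>0$. Then $w'(D)>0$, contradicting the maximal weight of $K'(w')$. This proves (3.1). Taking $U=U'$ shows that $K$ is increasing in $w$, which gives (b).

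For (a), consider the maximum of $|A\cap Q|-|Y\cap Q|$ over $i$-closed $Q\subset U$. It equals $|A\cap U|$ for $Y=\emptyset$ and $0$ for $Y=U$. Adding $b$ to $Y_b$ lowers it by one if every maximizer contains $b$, and otherwise leaves it unchanged. Hence $|T_iA\cap U|=|A\cap U|$.

For (c), let $a\in T_iA$ and $a\to_ib$. Then $Y_b\subset Y_a$, so $K(1_A-1_{Y_b})$ contains $a$, and therefore $b$. If $A$ is $i$-closed, intersecting a maximizer with $A$ does not lower its weight. So $T_iA\subset A$, and (a) gives equality.

For (d), let $x\in T_iA$ and $x\to_jy$ with $j\ne i$. Take the lines $U\ni x$ and $U'\ni y$. Then $E$ is the set of positions with a $j$-arrow from $U$ to $U'$, and $b=x_i\in E$. Since $A$ is $j$-closed, its indicator on $U$ is at most its indicator on $U'$ at every position in $E$. The two listings agree on $E$, because $u-u'$ is constant there. Now (3.1) gives $y\in T_iA$. ∎

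Let $T$ be a composition of all the $T_i$ with $i\in W$, in any order. It satisfies (a), (b) and (d), takes values in $\mathcal C_W$, and fixes every member of $\mathcal C_W$. From $TX\setminus TY\subset T(X\cup Y)\setminus TY$ we get
$$|TX\setminus TY|\le|X\setminus Y|,\qquad\text{and hence}\qquad|X\cap Z|\le|TX\cap Z|\ \text{ for }Z\in\mathcal C_W.\tag{3.2}$$

### 3.2. Approximating by a closed set

For the rest of Sec. 3, let $A$ be any set and let $A_i$ be $i$-closed sets. Define
$$h_R=\sum_{i\in R}1_{A\triangle A_i},\qquad h=h_{[n]},\qquad B=\{h\ge1\}.$$
Then $A\setminus B\subset A_i\subset A\cup B$ for all $i$.

**Lemma 3.2.** *For each $R\subset[n]$ there is $Z\in\mathcal C_R$ with $\mathbb P(A\triangle Z)\le11\,\mathbb E\sqrt{h_R}$.*

**Proof.** *Step 1.* Let $T$ be a composition of sorting maps, and let $h'=\sum_{i\in R}1_{TA\triangle TA_i}$. We show that
$$\mathbb E\sqrt{h'}\le\mathbb E\sqrt{h_R}.\tag{3.3}$$
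For an integer $k\ge1$, put $V=\{h_R>k\}$ and $V'=T(A\cup V)\setminus T(A\setminus V)$. Then $|V'|=|V|$, and
$$(TA\triangle TA_i)\setminus V'\subset\big(T(A\setminus V)\setminus TA_i\big)\cup\big(TA_i\setminus T(A\cup V)\big).$$
By (3.2), the right side has at most $|(A\triangle A_i)\setminus V|$ points. Therefore
$$\mathbb E\min(h',k)\le k\,\mathbb P(V)+\mathbb E[h_R1_{V^c}]=\mathbb E\min(h_R,k).$$
On $\{0,\dots,n\}$ the square root is a nonnegative combination of the functions $\min(\cdot,k)$, so (3.3) follows.

*Step 2.* Let $F,F_i:\{-1,1\}^R\to\{0,1\}$, where $F_i$ does not depend on $\omega_i$. We show that for uniform $\omega$,
$$\mathbb E|F(\omega)-F(-\omega)|\le\pi\,\mathbb E\Big(\sum_i(F-F_i)^2\Big)^{1/2}.\tag{3.4}$$
Extend $G(\omega)=F(\omega)-F(-\omega)$ multilinearly, so that $G(0)=0$. The left side of (3.4) equals
$$\mathbb EG^2=2\,\mathbb E[FG]=2\int_0^1\mathbb E\sum_i(F-F_i)(\omega)\,\omega_i\,\partial_iG(t\omega)\,dt.$$
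Here $F_i$ may be inserted because $F_i(\omega)\partial_iG(t\omega)$ does not depend on $\omega_i$. Bessel's inequality, for independent signs with mean $t\omega$, gives $(1-t^2)\sum_i\partial_iG(t\omega)^2\le1$. Cauchy–Schwarz and integration in $t$ give (3.4).

*Step 3.* For a list $\sigma$ of indices, let $T_\sigma$ be the corresponding composition. Let $\gamma(R)$ be the mean of $\mathbb P(A\triangle T_\sigma A)$ over uniformly random orderings $\sigma$ of $R$. Use independent signs $\omega$ to split $\sigma$ into sublists $\sigma^+$ and $\sigma^-$.

By (c) and (d), the set $T_{\sigma^+}A_i$ does not depend on $\omega_i$. At each point of $\Omega$, apply (3.4) to the indicators of $T_{\sigma^+}A$ and $T_{\sigma^+}A_i$. Together with (3.3), this gives
$$\mathbb E_\omega\,\mathbb P(T_{\sigma^+}A\triangle T_{\sigma^-}A)\le\pi\,\mathbb E\sqrt{h_R}.$$
Since $T_{\sigma^+}T_{\sigma^+}=T_{\sigma^+}$, the triangle inequality and (3.2) give
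$$\mathbb P(A\triangle T_{\sigma^+}T_{\sigma^-}A)\le\mathbb P(A\triangle T_{\sigma^+}A)+\mathbb P(T_{\sigma^+}A\triangle T_{\sigma^-}A).$$
The concatenation $\sigma^+\sigma^-$ is a uniform ordering, because its law is invariant under relabeling. Hence $\gamma(R)\le\mathbb E\gamma(R')+\pi\,\mathbb E\sqrt{h_R}$, where $R'$ is a uniform subset of $R$. Iterating, and using $\gamma(\emptyset)=0$ and Jensen's inequality, we obtain
$$\gamma(R)\le\pi\sum_{j\ge0}2^{-j/2}\,\mathbb E\sqrt{h_R}\le11\,\mathbb E\sqrt{h_R}.$$
Take $Z=T_\sigma A$ for the best ordering $\sigma$. ∎

### 3.3. Gaining the logarithm

The next inequality is the core of the paper. If $A$ has density at most $4^{-J-1}$ in every closed set, it gains a factor of order $\sqrt J$ over Lemma 3.2.

**Theorem 3.3.** *For an integer $J\ge1$, let $\Lambda$ be the maximum of $\mathbb P(A\cap Q)-4^{-J-1}\mathbb P(Q)$ over closed sets $Q$. Then*
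$$\mathbb P(A)\le5\,\mathbb P(B)+\frac{63}{\sqrt J}\,\mathbb E\sqrt h+4\Lambda.$$

We drop the closure requirements one coordinate at a time. The density of $A$ around a point of $A$ must then climb through $J$ levels in $n$ steps, so many levels are crossed quickly. Lemma 3.2 charges each quick crossing to the boundary.

**Proof.** Let $i_1,\dots,i_n$ be a uniformly random ordering of $[n]$, held fixed until Step 4. Put $R_k=\{i_{k+1},\dots,i_n\}$, which is empty for $k\ge n$. Let $m=\lfloor2n/J\rfloor$ and $W_k=R_k\setminus R_{k+m}$.

*Step 1: stopping sets.* Let $4^{-J-1}\le\theta<1$. Start from $Q_{-1}=\emptyset$. For $k=0,\dots,n$, let $Q_k=Q_k^\theta$ be the smallest maximizer of
$$w_\theta(Q)=\mathbb P((A\cup B)\cap Q)-\theta\,\mathbb P(Q)$$
among the sets $Q\in\mathcal C_{R_k}$ containing $Q_{k-1}$. It depends on the ordering only through $i_1,\dots,i_k$. Put $D_k=Q_k\setminus Q_{k-1}$.

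The values $w_\theta(Q_k)$ are nondecreasing in $k$, and $\mathcal C_{R_n}$ contains all sets. Hence
$$A\subset Q_n,\qquad\theta\,\mathbb P(Q_n)\le\mathbb P(A\cup B).\tag{3.5}$$

Moreover, $Q_k^{\theta'}\subset Q_k^\theta$ whenever $\theta<\theta'$. Indeed, by induction on $k$, the intersection of these two sets is admissible for $\theta'$, and their union is admissible for $\theta$. So $D=Q_k^{\theta'}\setminus Q_k^\theta$ satisfies $w_{\theta'}(D)\ge0\ge w_\theta(D)$, which forces $D=\emptyset$.

*Step 2: the density does not overshoot.* Let $Y\in\mathcal C_{R_k}$ with $Q_{k-1}\subset Y\subset Q_k$. We claim that
$$\mathbb P(A\cap Y\cap D_k)\le\theta\,\mathbb P(Y\cap D_k)+\mathbb P(B\cap D_k)+\Lambda1_{k=0}.\tag{3.6}$$
For $k=0$ this follows from the definition of $\Lambda$. For $k\ge1$, put $i=i_k$. The set $T_iY$ lies in $\mathcal C_{R_{k-1}}$ and contains $Q_{k-1}$, so $w_\theta(T_iY\setminus Q_{k-1})\le0$. Apply (3.2) with $Z=A_i\cup Q_{k-1}$ and subtract $\mathbb P(Q_{k-1})$. Since $A_i\subset A\cup B$, we get
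$$\mathbb P(A_i\cap Y\cap D_k)\le\mathbb P\big(A_i\cap(T_iY\setminus Q_{k-1})\big)\le\theta\,\mathbb P(T_iY\setminus Q_{k-1})=\theta\,\mathbb P(Y\cap D_k).$$
Now $A\subset A_i\cup B$ gives (3.6).

*Step 3: dropping $m$ more coordinates.* We claim that for every $X\in\mathcal C_{R_{k+m}}$,
$$\mathbb P(A\cap X\cap D_k)\le\theta\,\mathbb P(X\cap D_k)+\mathbb P(B\cap D_k)+\Lambda1_{k=0}+11\,\mathbb E\big[1_{D_k}\sqrt{h_{W_k}}\big].\tag{3.7}$$
Write $\widehat V=(V\cup Q_{k-1})\cap Q_k$. This operation preserves $i$-closedness for $i\in R_k$. Lemma 3.2, applied to $\widehat A$ and the sets $\widehat A_i$ with $i\in W_k$, gives $Z\in\mathcal C_{W_k}$ such that $\mathbb P(\widehat A\triangle Z)$ is at most the last term of (3.7).

Let $Y$ be obtained by sorting $\widehat X$ in all directions of $W_k$. Then $Y$ satisfies the assumptions of Step 2, and $|Y\cap D_k|=|X\cap D_k|$. By (3.2), $\mathbb P(\widehat X\cap Z)\le\mathbb P(Y\cap Z)$. Therefore
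$$\mathbb P(\widehat X\cap\widehat A)\le\mathbb P(Y\cap\widehat A)+\mathbb P(\widehat A\triangle Z).$$
Subtracting $\mathbb P(Q_{k-1})$ and using (3.6) proves (3.7).

*Step 4: averaging.* For $0\le j\le J$, put $\theta_j=4^{-j-1}$. Let $\tau_j(x)$ be the first $k$ with $x\in Q_k^{\theta_j}$, or $\infty$ if there is none. For $j\ge1$, apply (3.7) with $\theta=\theta_j$ and $X=Q^{\theta_{j-1}}_{\min(k+m,n)}$, and sum over $k$. By (3.5), the first terms add up to at most $\frac14\mathbb P(A\cup B)$. Thus
$$\mathbb P\big(A\cap\{\tau_{j-1}\le\tau_j+m\}\big)\le\tfrac14\mathbb P(A)+\tfrac54\mathbb P(B)+\Lambda+11\,\mathbb E\Big(\sum_{k<n}1_{\tau_j=k}\,h_{W_k}\Big)^{1/2}.\tag{3.8}$$

Fix $x$ and $k<n$, and condition on $i_1,\dots,i_k$. This determines whether $\tau_j(x)=k$. The remaining indices are exchangeable, so the conditional mean of $h_{W_k}(x)$ is at most $m$ times that of $h_{\{i_n\}}(x)$. Summing over $k$, the sum inside the square root has mean at most $m\,h(x)/n\le2h(x)/J$. By Jensen's inequality, the last term of (3.8) averages to at most $11\sqrt{2/J}\,\mathbb E\sqrt h$.

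On $A$ we have $n\ge\tau_0\ge\dots\ge\tau_J\ge0$. Since $m+1>2n/J$, at least half of the $J$ gaps are at most $m$. Averaging (3.8) over $j$ and over the ordering therefore gives
$$\tfrac12\mathbb P(A)\le\tfrac14\mathbb P(A)+\tfrac54\mathbb P(B)+\Lambda+11\sqrt{2/J}\,\mathbb E\sqrt h.$$
The theorem follows, because $44\sqrt2<63$. ∎

### 3.4. Approximating by a ramp

The next lemma is needed only for Theorem 4.3. It uses Plünnecke's inequality [17], which we recall. Consider a finite graph with layers $V_0,\dots,V_H$ and edges from each layer to the next. It is *commutative* if, for each edge $(x,y)$, the successors $z$ of $y$ can be assigned distinct vertices $y'$ such that $(x,y')$ and $(y',z)$ are edges, and the same holds with all edges reversed. In such a graph, if $V_0\neq\emptyset$ has at most $K|V_0|$ successors, then some nonempty $X'\subset V_0$ reaches at most $K^H|X'|$ vertices of $V_H$.

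**Lemma 3.4.** *Suppose each $d_i$ is constant on pairs of distinct points. For every integer $H\ge1$ there is $r:\Omega\to\{0,\dots,H\}$ such that $r(x)-r(y)\le1$ along every arrow $x\to_iy$, and*
$$\mathbb E\big[r(1_A-1_{A^c})\big]\ge\tfrac H2\,\mathbb P(A)-2H^2\,\mathbb P(B).$$

**Proof.** Let $\mathcal NX$ consist of $X$ and the endpoints of arrows from $X$. Then $\mathcal N(A\setminus B)\subset A\cup B$. Choose a maximal $X\subset A\setminus B$, possibly empty, with $|\mathcal N^HX|\le\frac32|X|$. Form the layers $V_0=(A\setminus B)\setminus X$ and $V_j=\Omega\setminus\mathcal N^jX$ for $1\le j\le H$. Join $x$ to $y$ in the next layer when $y\in\mathcal N\{x\}$.

This graph is commutative. Two consecutive steps $x,y,z$ cannot change the same coordinate, since $u$ would then drop by twice the allowed amount. Performing the two steps in the other order gives $x,y',z$. The total drop of $u$ is unchanged, so $y'\in\mathcal N\{x\}$ and $z\in\mathcal N\{y'\}$. If $z\in V_{j+1}$, this forces $y'\in V_j$. Finally, $y'$ determines $z$ given $(x,y)$, and determines $x$ given $(y,z)$.

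The successors of $V_0$ lie in $V_0\cup B$. If $|V_0|>3H|B|$, Plünnecke's inequality gives a nonempty $X'\subset V_0$ with
$$|\mathcal N^HX'\setminus\mathcal N^HX|\le\big(1+\tfrac1{3H}\big)^H|X'|\le\tfrac32|X'|.$$
This contradicts the maximality of $X$. Hence $|X|\ge|A|-4H|B|$.

Take $r=\sum_{j=0}^{H-1}1_{\mathcal N^jX}$. Each set in this sum contains $X\subset A$ and at most $|X|/2$ other points, which gives the stated bound. ∎

### 3.5. Non-uniform measures

Lemma 3.2, Theorem 3.3 and Lemma 3.4 hold for every product measure on $\Omega$. Each is an inequality between continuous functions of the weights, so we may assume that the weights are positive and rational.

Replace each point of $\Omega_i$ by a number of copies proportional to its weight. Put distinct copies of a point at the smallest positive distance occurring in $\Omega_i$ (at distance $1$ if $\Omega_i$ is a single point). Pull back $u$, $A$ and the $A_i$. There are no arrows between copies of a point, so the uniform case applies.

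Now restrict the resulting closed set, or the function $r$, to one uniformly chosen copy of each point of each $\Omega_i$. The restriction satisfies the same constraints on $\Omega$, and the integrals in the statements are preserved on average. So some restriction satisfies the required inequality.

## 4. Constructing Stable Envelopes

### 4.1. The asymmetric fit

In this subsection $\xi$ and the $\xi_i$ take values in $[0,1]$, and $\rho_i\le1$. For $\lambda\ge1$ let $\phi(t)=\max(t,-t/\lambda)$. A *$\lambda$-fit* is a $[0,1]$-valued minimizer of $\mathbb E\phi(\xi-g)$ over $g\in\mathcal B$.

Such a fit exists. Clip a minimizing sequence to $[0,1]$. By weak compactness in $L_2$ and Mazur's lemma, suitable convex combinations of its tails converge almost surely. Their pointwise upper limit belongs to $\mathcal B$ and is a minimizer.

**Lemma 4.1.** *Every $\lambda$-fit $g$ satisfies $\mathbb P(\xi>g)\le11\kappa$ and $\mathbb P(\xi<g)\le11\lambda\kappa$. If $\lambda\ge4^{J+1}$ for an integer $J\geq1$, then also*
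$$\mathbb P(\xi>g)\le5\delta+63\kappa/\sqrt J.$$

**Proof.** *Step 1: discretization.* Let $\zeta>0$ be small. Choose a finite measurable partition of each coordinate space with two properties. First, the conditional expectations $\bar\xi,\bar\xi_i,\bar g$ on the product partition are within $\zeta^2$ of $\xi,\xi_i,g$ in $L_1$. Second, the cells of $\rho_i$-diameter at most $\zeta^2$, called *small*, have total probability at least $1-\zeta^2$. The second property is available by separability.

Let $\Omega_i$ be the set of cells of positive probability, with the metric
$$d_i(U,V)=c_i+\zeta^2+\sup_{U\times V}\rho_i\qquad(U\ne V).$$
Then $\bar g$ is Lipschitz on $\Omega$, and $\bar\xi_i$ is Lipschitz in direction $i$.

Let $u$ minimize $\mathbb E\phi(\bar\xi-u)+\zeta\,\mathbb E|u-\bar g|$ over the Lipschitz functions on $\Omega$. By clipping, we may take $0\le u\le1$. Define
$$\tilde u(S)=1\wedge\min_U\Big\{u(U)+\sum_i\big[c_i1_{z_i\notin U_i}+\rho_i(z_i,U_i)\big]\Big\},$$
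where $U\in\Omega$ ranges over products of small cells. Then $\tilde u\in\mathcal B$, and $|\tilde u-u|\le3n\zeta^2$ on each such product. Hence $\mathbb E|\tilde u-u|\le4n\zeta^2$. Comparing $\tilde u$ with the minimizer $g$ gives
$$\mathbb E\phi(\bar\xi-u)\ge\mathbb E\phi(\bar\xi-\bar g)-(4n+3)\zeta^2.$$
Comparing $u$ with $\bar g$ then gives $\mathbb E|u-\bar g|\le(4n+3)\zeta$. So $u\to g$ in $L_1$ as $\zeta\to0$.

*Step 2: level sets.* Fix $t>0$ that is not an atom of $|\xi-g|$ or of any $|\xi_i-g|$. Put
$$A=\{\bar\xi-u>t\},\qquad A_i=\{\bar\xi_i-u>t\}.$$
The function $\bar\xi_i-u$ does not decrease along an $i$-arrow of $u$, so $A_i$ is $i$-closed. As $\zeta\to0$, the indicators of these sets converge in probability to those of $\{\xi-g>t\}$ and $\{\xi_i-g>t\}$. These limits agree wherever $\xi=\xi_i$. Therefore
$$\mathbb P(A)\to\mathbb P(\xi-g>t),\qquad\limsup\mathbb P(B)\le\delta,\qquad\limsup\mathbb E\sqrt h\le\kappa.\tag{4.1}$$

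*Step 3: optimality.* If $v$ does not decrease along any arrow, then $u+sv$ is Lipschitz for small $s>0$. Take $v=1_Q$ with $Q$ closed. The right derivative of the objective at $s=0$ is nonnegative, and $A\subset\{\bar\xi>u\}$. Hence
$$\mathbb P(Q\cap A)\le\lambda^{-1}\mathbb P(Q\setminus A)+\zeta.\tag{4.2}$$
In particular $\mathbb P(A)\le\mathbb P(A\triangle Q)+\zeta$, and Lemma 3.2 gives $\mathbb P(A)\le11\,\mathbb E\sqrt h+\zeta$. If $\lambda\ge4^{J+1}$, then (4.2) gives $\Lambda\le\zeta$ in Theorem 3.3. Letting $\zeta\to0$ and then $t\downarrow0$ proves both bounds on $\mathbb P(\xi>g)$.

For the other side, use the arrows of $-u$ and the sets $A'=\{u-\bar\xi>t\}$ and $A_i'=\{u-\bar\xi_i>t\}$. Lowering $u$ on a closed set $Q$ gives $\lambda^{-1}\mathbb P(Q\cap A')\le\mathbb P(Q\setminus A')+\zeta$. Thus $\mathbb P(A')\le\lambda\,\mathbb P(A'\triangle Q)+\lambda\zeta$. Lemma 3.2 and the same limits complete the proof. ∎

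### 4.2. Keeping the constants

**Theorem 4.2.** *Let $\xi$ be any measurable real function, with an instability count $N$. For every $L\ge1$ there is $g\in\mathcal B$ such that*
$$\mathbb P(\xi>g)+e^{-L}\,\mathbb P(\xi<g)\le5\,\mathbb P(N\ge1)+\frac{140}{\sqrt L}\,\mathbb E\sqrt N.$$

**Proof.** Suppose first that $\xi$ is bounded, and rescale so that $0\le\xi\le1$. Clip the $\xi_i$ to $[0,1]$ and replace $\rho_i$ by $\min(\rho_i,1)$. This keeps $\xi_i\in\mathcal B_i$, does not increase $N$, and does not enlarge $\mathcal B$.

Let $g$ be a $\lambda$-fit with $\lambda=e^{L/2}$, and apply Lemma 4.1. If $L\ge20$, take $J=\lfloor L/\log16\rfloor-1\ge L/4$. This gives $\mathbb P(\xi>g)\le5\delta+126\kappa/\sqrt L$. If $L<20$, the same bound follows from $\mathbb P(\xi>g)\le11\kappa$. Also,
$$e^{-L}\,\mathbb P(\xi<g)\le11e^{-L/2}\kappa\le7\kappa/\sqrt L.$$
So the theorem holds for bounded $\xi$, with $133$ in place of $140$.

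In general, clip $\xi$ and the $\xi_i$ to $[-k,k]$, and let $g_k$ be the function just constructed. Undoing the clipping costs at most $\mathbb P(|\xi|>k)$. If $\kappa>0$, this is below $7\kappa/\sqrt L$ for large $k$. If $\kappa=0$, then $g=\limsup_kg_k$ equals $\xi$ almost surely. It is finite at some point, hence everywhere, and it belongs to $\mathcal B$. ∎

Applying the theorem to $-\xi$ gives an envelope from below.

### 4.3. Relaxing the constants

For $\mathbb P(\xi\ne g)$ itself, Theorem 4.2 gives no logarithmic gain, and Sec. 4.4 shows that none is possible within $\mathcal B$. With equal constants, however, any fixed amount of slack restores it.

**Theorem 4.3.** *Let $c_i=\beta>0$ and $\rho_i=0$ for all $i$. For every measurable $\xi$ and every $\eta\in(0,1]$, there is a function $g$ whose differences are everywhere at most $(1+\eta)\beta$, such that*
$$\mathbb P(\xi\ne g)\le\frac{C\delta}{\eta}\Big(1+\sqrt{\frac n{L_*}}\Big).$$

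**Proof.** The case $\kappa=0$ follows from Theorem 4.2. The case $\kappa>10^{-4}$ is trivial, since $\delta\sqrt n\ge\kappa$. Clipping and rescaling as above, we may assume that all functions take values in $[0,1]$ and that $0<\kappa\le10^{-4}$. Put
$$L=\tfrac12\log(1/\kappa)\ge L_*/4,\qquad w=1+\sqrt{n/L}.$$
For each $b\in[\beta,2\beta]$, choose a $1$-fit $g_b$ in the class with constants $c_i=b$. Let $p_b=\mathbb P(\xi\ne g_b)$, so that $p_b\le22\kappa$ by Lemma 4.1. Fix $\beta\le b'<b\le2\beta$.

*Step 1.* We show that for every integer $H\ge1$,
$$p_b\le8H\delta+\frac{4\,\mathbb E|g_b-g_{b'}|}{H(b-b')}.\tag{4.3}$$
Discretize around $g_b$ as in Lemma 4.1, and let $r$ be given by Lemma 3.4. The function $v=\bar g_{b'}-u+(b-b')r$ does not decrease along arrows, because $u$ drops by $b+\zeta^2$ along each of them. Optimality of $u$ in the direction $v$ gives
$$0\le-\mathbb E[v1_A]+\mathbb E[|v|1_{A^c}]+\zeta\,\mathbb E|v|.$$
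Consequently,
$$(b-b')\big(\tfrac H2\mathbb P(A)-2H^2\mathbb P(B)\big)\le\mathbb E|\bar g_{b'}-u|+\zeta(1+\beta H).$$
By (4.1), $\mathbb P(\xi>g_b)$ is at most half the right side of (4.3). The same argument for $1-\xi$ bounds $\mathbb P(\xi<g_b)$.

*Step 2.* We show that
$$\mathbb E|g_b-g_{b'}|\le C\beta w\,(p_b+p_{b'}).\tag{4.4}$$
The function $f=|g_b-g_{b'}|$ has differences at most $4\beta$. Let $X_j=\{f>4\beta j\}$. Then $\mathbb P(X_0)\le p_b+p_{b'}\le44\kappa\le e^{-L}/2$.

For $j\ge1$, freezing one coordinate at a fixed value changes $1_{X_j}$ only on $X_{j-1}\setminus X_{j+1}$. Apply Theorem 4.2 to $1_{X_j}$ with all $c_i=0$, so that the stable functions are the constants. For any constant, the left side of that theorem is at least $\min\{\mathbb P(X_j),\,e^{-L}\mathbb P(X_j^c)\}=\mathbb P(X_j)$. Hence
$$\mathbb P(X_j)\le140\,w\,\mathbb P(X_{j-1}\setminus X_{j+1}).$$
Summing over $j\ge1$ and using $\mathbb Ef\le4\beta\sum_{j\ge0}\mathbb P(X_j)$ proves (4.4).

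*Step 3.* Write $p(\eta)=p_{(1+\eta)\beta}$ and $s=\sup_{0<\eta\le1}\eta\,p(\eta)\le1$. Use (4.3) and (4.4) with $b=(1+\eta)\beta$, $b'=(1+\eta/2)\beta$ and $H=\lceil C_1w/\eta\rceil$. For a large enough absolute constant $C_1$,
$$\eta\,p(\eta)\le Cw\delta+\tfrac\eta6\big(p(\eta)+p(\eta/2)\big)\le Cw\delta+\tfrac s2.$$
Thus $s\le2Cw\delta$. ∎

In the case $\delta=\exp(-n^\theta)$ considered in [18], with $0<\theta\le1$, the exceptional probability is $O(n^{(1-\theta)/2}\delta/\eta)$. For $\theta=1$ and fixed $\eta$, it is a constant multiple of $\delta$.

### 4.4. Lower bounds

A large constant $g$ makes the left side of Theorem 4.2 at most $e^{-L}$, up to an arbitrarily small error. Below that trivial level, the theorem is sharp for every law of $N$.

**Theorem 4.4.** *Let $L\ge1$, $\beta>0$ and $p_1,\dots,p_k\ge0$. There is a function $\xi$ of finitely many i.i.d. variables, with an instability count $N\le k$ for $c_i=\beta$ and $\rho_i=0$, such that $\mathbb P(N=m)\le p_m$ for $1\le m\le k$, and every $g\in\mathcal B$ satisfies*
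$$\mathbb P(\xi>g)+e^{-L}\,\mathbb P(\xi<g)\ge\min\Big\{\frac{e^{-L}}2,\ \frac1{21}\sum_mp_m\Big(1+\sqrt{\frac mL}\Big)\Big\}.$$

**Proof.** Put $\alpha=e^{-L}/2$. For each $m$ with $p_m>0$, take a block of $2m-1$ independent bits with mean $(1-\epsilon_m)/2$. Let $A_m$ be the event that the block has at least $m$ ones. Choose $\epsilon_m\in(0,1)$ so that $\mathbb P(A_m)=\alpha$. Hoeffding's inequality gives $\epsilon_m\le2\sqrt{L/m}$.

Let $b_m$ be the probability of exactly $m$ ones. The probabilities of $m+j$ and $m+j-1$ ones have ratio $\frac{m-j}{m+j}\cdot\frac{1-\epsilon_m}{1+\epsilon_m}$. So for $0\le j\le\frac1{10}\sqrt{m/L}$, the probability of $m+j$ ones is at least
$$b_m\big(1-j(j+1)/m-2j\epsilon_m\big)\ge b_m/2.$$
It follows that
$$\alpha\ge b_m\max\big\{1,\tfrac1{20}\sqrt{m/L}\big\}\ge\tfrac1{21}\,b_m\big(1+\sqrt{m/L}\big).\tag{4.5}$$

Let one more variable select block $m$ with probability $\theta_m=s\,p_m/b_m$, and no block with the remaining probability. Here $s\le1$ is the largest number for which $\sum_m\theta_m\le1$. Realize the bits and the selector as functions of independent uniform variables. Let $\Sigma$ be the total number of ones. Put $\xi=\beta(\Sigma+1_{A_m})$ if block $m$ is selected, and $\xi=\beta\Sigma$ if none is.

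For the selector, take $\xi_i=\xi$. For a bit $i$, define $\xi_i$ by setting that bit to $0$ inside the indicator. Then $N=m$ if block $m$ is selected and has exactly $m$ ones, and $N=0$ otherwise. So $\mathbb P(N=m)=sp_m$.

Let $g\in\mathcal B$. Generate the variable behind each bit by first drawing one value for each outcome of the bit, and then drawing the bit. Condition on these values and on the selecting variable, and suppose that block $m$ is selected. The event $D=\{\beta\Sigma<g\}$ is decreasing in the bits, while $A_m$ is increasing. We have $\xi>g$ on $A_m\setminus D$, and $\xi<g$ on $D\setminus A_m$. By Harris's correlation inequality, the conditional cost is at least
$$\alpha(1-\mathbb P(D))+e^{-L}(1-\alpha)\,\mathbb P(D)\ge\alpha.$$
The total cost is thus at least $\alpha\sum_m\theta_m=\min\{\alpha,\ \sum_mp_m\alpha/b_m\}$. Now use (4.5). ∎

**Remark 4.5.** With one block and $L=1$, the example has $n=2m$, and $\mathbb P(\xi\ne g)\ge C^{-1}\min\{1,\delta\sqrt n\}$ for every $g\in\mathcal B$. So the slack in Theorem 4.3 cannot be dropped.

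For fixed $\eta$, the order of its bound cannot be improved either. Take only the $n=2m-1$ bits of one block, and let $\xi=K1_{A_m}$ with $K>2n\beta$. Define $\xi_i$ by setting bit $i$ to $0$. Then $\delta=b_m$ and $\kappa=b_m\sqrt m\le21\alpha\sqrt L$, so $L\le CL_*$. A function with differences at most $2\beta$ cannot take both values $0$ and $K$. By (4.5), it differs from $\xi$ with probability at least $\alpha\ge C^{-1}\delta(1+\sqrt{n/L_*})$.

## 5. Rates of Convergence

In this section $\rho_i=0$, and we put
$$\sigma^2=\sum_ic_i^2>0,\qquad\Delta=\delta+\kappa/\sqrt{L_*}.$$
McDiarmid's inequality states that $\mathbb P(g-\mathbb Eg\ge\varepsilon)\le e^{-2\varepsilon^2/\sigma^2}$ for $g\in\mathcal B$.

### 5.1. Tails and moments

**Corollary 5.1.** *For every measurable $\xi$ there is a number $a$ such that, for all $\varepsilon>0$,*
$$\mathbb P(|\xi-a|\ge\varepsilon)\le3e^{-2\varepsilon^2/\sigma^2}+C\Delta.\tag{5.1}$$
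*If $|\xi|\le M$, then for all $q\ge2$,*
$$\mathbb E|\xi-\mathbb E\xi|^q\le3(q\sigma^2)^{q/2}+C(4M)^q\Delta.\tag{5.2}$$

**Proof.** For (5.1), we may assume that $\kappa$ is below a small absolute constant, since otherwise the bound is trivial. The case $\kappa=0$ is immediate from Theorem 4.2.

Apply that theorem to $\xi$ and $-\xi$ with $L=\frac12\log(1/\kappa)$. We obtain $g^+,g^-\in\mathcal B$ such that $g^-\le\xi\le g^+$ outside an event of probability $C\Delta$, and $p=\mathbb P(g^+\ne g^-)\le290\sqrt\kappa$.

The function $V=g^+-g^-$ has differences at most $2c_i$, so its variance is at most $\sigma^2$. Since $(\mathbb EV)^2\le p\,\mathbb EV^2$, we get $|\mathbb EV|\le s\sigma$ with $s=C\kappa^{1/4}$. Take $a=\mathbb Eg^+$. McDiarmid's inequality for $g^+$ and $-g^-$ gives
$$\mathbb P(|\xi-a|\ge t\sigma)\le e^{-2t^2}(1+e^{4ts})+C\Delta.$$
For $t\le t_0=\sqrt{\log(1/\kappa)}$ we have $e^{4ts}\le2$. For larger $t$, use the bound at $t_0$ together with $e^{-2t_0^2}=\kappa^2\le\Delta$. This proves (5.1).

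If $|\xi|\le M$, we may move $a$ into $[-M,M]$. Integrating (5.1) up to $2M$ gives $\mathbb E|\xi-a|^q\le3(q\sigma^2/4)^{q/2}+C(2M)^q\Delta$. Centering at the mean costs at most a factor $2^q$. ∎

In the setting of (1.1), Markov's inequality and (5.2) replace the factor $(nq)^{q/2}$ in front of $(2M)^q\delta$ by $C2^q(1+\sqrt{n/L_*})$. If at most $k$ coordinates of a sample are unstable, $k$ takes the place of $n$ in this factor. In particular, $\Delta=O(\delta)$ whenever $N=O(\log(1/\delta))$, whatever the sample size. Letting $K\to\infty$ in Remark 4.5 shows that the order of the additive term in (5.1) is attained.

### 5.2. The resubstitution estimate

Let $S^{\setminus i}$ be the sample without $z_i$. Fix $\gamma\ge0$, and call $i$ *influential* if
$$\sup_z|\ell(S;z)-\ell(S^{\setminus i};z)|>\gamma.$$
We assume that these events are measurable. Let $N$ be the number of influential indices, and define $\kappa$ and $\Delta$ from it.

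**Corollary 5.2.** *For every symmetric algorithm and every $t>0$,*
$$\mathbb P\Big(|\Psi_n|\ge(4+t)\,\frac{4n\gamma+M}{\sqrt n}\Big)\le3e^{-2t^2}+C\Delta.$$

**Proof.** Put $c=4\gamma+M/n$ and $\sigma=c\sqrt n$. The function
$$\Psi^{(i)}=I_{\exp}(S^{\setminus i})-\frac1n\sum_{j\ne i}\ell(S^{\setminus i};z_j)-\frac M{2n}$$
does not depend on $z_i$. It is within $c/2$ of $\Psi_n$ unless $i$ is influential. By Example 1.3(b), $\Psi_n$ has an instability count at most $N$, so (5.1) holds for $\Psi_n$. It remains to show that $|a|\le4\sigma$. We may assume that $\kappa\le1/16$ and that the additive term in (5.1) is at most $1/4$.

Let $Y_i=I_{\exp}(S^{\setminus i})-\ell(S^{\setminus i};z_i)$. Then $|Y_i|\le M$, the mean of $Y_i$ over $z_i$ is zero, and
$$\Big|\Psi_n-\frac1n\sum_iY_i\Big|\le2\gamma+\frac{2MN}n.$$
Let $\chi(x)$ be $x/\sigma$ clipped to $[-1,1]$. Then
$$\mathbb E[Y_i\chi(\Psi_n)]=\mathbb E\big[Y_i\big(\chi(\Psi_n)-\chi(\Psi^{(i)})\big)\big]\le\frac M{2\sqrt n}+2M\,\mathbb P(i\text{ is influential}).$$
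Since $|x|\le x\chi(x)+\sigma/4$ and $\mathbb EN\le\kappa\sqrt n$, we obtain
$$\mathbb E|\Psi_n|\le\frac\sigma4+2\gamma+\frac M{2\sqrt n}+\frac{4M\kappa}{\sqrt n}\le\sigma.$$
So $|\Psi_n|\le2\sigma$ with probability at least $1/2$. By (5.1), $|\Psi_n-a|<2\sigma$ with probability greater than $1/2$. The two events intersect, and hence $|a|\le4\sigma$. ∎

## 6. Summary and Open Problems

An almost always stable function lies, outside a small event, between two functions that are stable everywhere and usually coincide. Theorems 4.2 and 4.4 determine the worst-case trade-off between the two errors of an envelope, up to a constant, in terms of the number of unstable coordinates. With equal constants and a little slack, Theorem 4.3 merges the two envelopes into one function and keeps a logarithmic gain.

Our construction uses the order of the real line, so it applies to numerical statistics of an algorithm. Can the hypothesis itself, taking values in a Hilbert space, be made uniformly stable by changing it on a comparably small event?

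Corollary 5.2 has the width of the bound in [2], which is of order $n^{-1/2}$ when $\gamma=O(1/n)$. For larger $\gamma$, uniformly stable algorithms satisfy the sharper bounds of [7, 3, 15]. Do those bounds survive influential points with the same additive term $\Delta$?
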